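\documentclass{llncs}
\usepackage{times,amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\slo}{\mathrm{sl}}
\newcommand{\mo}{\mathrm{mo}}
\newcommand{\ga}{\mathrm{ga}}
\newcommand{\fr}{\mathrm{fr}}
\newcommand{\HF}{\|H\|_F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Cumulative Step-size Adaptation on All Convex Quadratic Functions: The Critical Damping Is One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Cumulative Step-size Adaptation (CSA) controls the step-size of an Evolution Strategy through the length of an averaged search path. A damping parameter $d$, customarily close to one, scales the update. This article studies the $(\mu/\mu,\lambda)$-CSA-ES with cumulation on convex quadratic functions, in large dimension and with a population of at least logarithmic size. For $d>1$ the algorithm converges linearly on every such function, however ill-conditioned, with parameters that do not depend on the Hessian. The rate is bounded explicitly in terms of the spectrum, and the expected function value tends to zero. The threshold is sharp: for $d<1$ the expected function value diverges geometrically on a discus function. For $d<1/2$ the iterates are almost surely unbounded.
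\end{abstract}

\section{Introduction}

An evolution strategy (ES) minimizes $f:\R^n\to\R$ by sampling $\lambda$ Gaussian points around a parent and moving to the mean of the $\mu$ best. The scale $\sigma$ of the samples has to be learned during the run. The standard mechanism, used in particular in the CMA-ES \cite{ho}, is Cumulative Step-size Adaptation (CSA). It has a cumulation parameter $c$ and a damping parameter $d\approx1$.

Chotard, Auger and Hansen \cite{cah} proved that CSA increases $\sigma$ geometrically on linear functions, as a step towards convergence proofs. They also computed the variance of the change of $\ln\sigma$ in order to judge which parameters are stable. On quadratic functions, CSA has been described by mean-value approximations \cite{ab,bh}. Without cumulation, Tour\'e, Auger and Hansen \cite{tah} proved that a linear rate exists, but did not determine its sign. Gissler \cite{g26}, also without cumulation, obtained convergence for a small learning rate of the mean and a large damping, both depending on the Hessian; see \cite{g24} for the CMA-ES. Rates with an explicit dependence on the Hessian are known for the elitist $(1+1)$-ES with a success rule \cite{mfsa}.

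In this paper we determine which dampings make CSA stable on \emph{all} functions $f(x)=\frac12x\cdot Hx$ with $H$ positive definite. We take $n$ large, $\mu=\lfloor\lambda/2\rfloor$ at least a constant times $\ln n$, and $c$ polynomially small, for instance $c=1/\sqrt n$. For fixed $d>1$ we prove that $\E f(X_t)\to0$ and that almost surely
\[
\limsup_{t\to\infty}\frac1t\ln|X_t|\le-\frac{\text{const}}{d}\,\frac{\lambda_{\min}(H)}{\max(\HF,\tr H/\mu)}\enspace.
\]
For fixed $d<1$ there is an $H$ with $\E f(X_t)\to\infty$.

The threshold comes from the step-size fluctuations studied in \cite{cah}, which mean-value approximations discard. Let $H=\mathrm{diag}(1,h,\dots,h)$ with $h$ tiny. Selection confines only the first coordinate, and this lowers $\ln\sigma^2$ by about $c/(dn)$ per iteration. The other coordinates add a variance of about $2c/(d^2n)$ per iteration. Hence $\E\sigma^2$ changes at the rate $\frac{c}{dn}(\frac1d-1)$. Most of our work is to show that no spectrum is worse than this one.

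Section~\ref{sec:alg} defines the algorithm and describes one selected step. Section~\ref{sec:inc} shows that a step-size which is too small increases. Sections~\ref{sec:conv} and~\ref{sec:div} treat dampings above and below one, and Section~\ref{sec:sum} summarizes the results.

\paragraph*{Notations}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. The restriction of a vector or diagonal matrix $x$ to a set $I$ of coordinates is $x^I$. The standard normal density and distribution function are $\varphi$ and $\Phi=1-\bar\Phi$. The letter $C$ denotes positive constants that depend at most on the number $\alpha$ of Section~\ref{sec:inc}; a subscript indicates a further dependence. We write $A\asymp B$ if $A/C\le B\le CA$.

\section{The $(\mu/\mu,\lambda)$-CSA-ES}\label{sec:alg}

Let $1\le\mu<\lambda$, $0<c\le1$, $d>0$, $a=1-c$ and $b=\sqrt{1-a^2}$. The initial state $(X_0,\sigma_0,p_0)$ is deterministic and arbitrary, with $\sigma_0>0$. At iteration $t$, draw $\lambda$ independent standard Gaussian vectors $N$ and select the $\mu$ with the smallest values $f(X_t+\sigma_tN)$. Let $\xi_t$ be their sum divided by $\sqrt\mu$, and set
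\begin{gather*}
X_{t+1}=X_t+\sigma_t\xi_t/\sqrt\mu,\qquad p_{t+1}=ap_t+b\,\xi_t,\\
\sigma_{t+1}=\sigma_t\exp\Big(\frac{c}{2d}\Big(\frac{|p_{t+1}|^2}{n}-1\Big)\Big)\enspace.
\end{gather*}
For $\mu=1$ this is the algorithm of \cite{cah}. We put
\[
\theta=\frac c{dn},\qquad W_t=|p_t|^2-n,\qquad P_t=\frac{p_t}b,\qquad y_t=\frac{\sqrt\mu\,X_t}{\sigma_t},
\]
so that $\sigma_{t+1}^2=\sigma_t^2e^{\theta W_{t+1}}$ and $P_{t+1}=aP_t+\xi_t$.

The algorithm is invariant under translations, rotations and increasing transformations of $f$. We may therefore take $H$ diagonal with entries $h_1\ge\dots\ge h_n>0$ and
\begin{equation}\label{norm}
\max(\HF,T/\mu)=1,\qquad\text{where }T=\tr H\enspace.
\end{equation}
Then $h_1\le1\le T\le\mu$ and $h_n\le\mu/n$. We write $T_I=\sum_{i\in I}h_i$.

\paragraph{Preliminary results on quadratic functions.}
We often omit the index $t$. With $z=X/\sigma$, the samples are ranked by $q(N)=\frac12\sum_ih_i(z_i+N_i)^2$. Let $F$ be the distribution function of $q(N)$. Its variance is
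\[
s^2=\tfrac12\HF^2+w,\qquad\text{where }w=|Hy|^2/\mu\enspace.
\]
Let $Q$ be the $(\mu+1)$-th smallest sampled value. Then $U=F(Q)$ has the law $\mathrm{Beta}(\mu+1,\lambda-\mu)$ and is independent of the past. Let $\F_t$ be generated by the past and $U_t$. Given $\F_t$, the selected vectors, in random order, are independent Gaussians conditioned on the ellipsoid $\{q\le Q\}$. Define
\[
m=\E(\xi\mid\F_t),\qquad\zeta=\xi-m,\qquad v_i=\E(\zeta_i^2\mid\F_t),\qquad\eta=F'(Q)/F(Q)\enspace.
\]
Finally, let $\hat\eta(w)$ be twice the density, at its median, of $\frac12\sum_ih_iN_i^2+\sqrt wN_0$, where $N_0$ is a further standard Gaussian.

\begin{lemma}\label{lem:sel}
(i) Given the past, the law of $\xi$ is at most $2^\lambda$ times the standard Gaussian law.

(ii) Given $\F_t$, $\xi$ is distributed as a $1$-Lipschitz function of a standard Gaussian vector. Moreover $|m|^2\le2\mu\ln(1/U)$, and $m_i=-r_iy_i$ with $1>r_1\ge\dots\ge r_n>0$.

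(iii) If $|U-\frac12|\le1/C$, then
\begin{gather*}
\eta\asymp1/s,\qquad r_i\asymp\eta h_i,\qquad|r_i-\eta h_i|\le C\eta^2h_i^2,\\
\textstyle\sum_i(1-v_i)^2\le C,\qquad\sum_i(1-v_i)\le C(\eta T+1)\enspace.
\end{gather*}

(iv) We have $\hat\eta(w)\asymp1/s$. Uniformly in $n$ and $H$, $\hat\eta(w')/\hat\eta(w)\to1$ if $(w'-w)/s^2\to0$, and $\eta/\hat\eta(w)\to1$ if $U\to\frac12$ and $\sum_ih_i^3z_i^2/s^3\to0$.
\end{lemma}

\begin{proof}
The vector $\xi$ is one of $\binom\lambda\mu$ standard Gaussian vectors, which gives (i). This is the branching argument of \cite{tg}.

By Caffarelli's theorem \cite{caf}, a standard Gaussian conditioned on a convex set is a $1$-Lipschitz image of a standard Gaussian. The same then holds for the normalized sum $\xi$. Jensen's inequality gives $e^{|m|^2/\mu}\le\E(e^{m\cdot N/\sqrt\mu}\mid q\le Q)\le e^{|m|^2/2\mu}/U$.

Let $\Delta_iF(x)=F(x)-\int_0^\infty F(x-h_iu)e^{-u}du$. Differentiating the Laplace transform $\prod_i(1+\tau h_i)^{-1/2}\exp\big(-\frac{\tau h_iz_i^2}{2(1+\tau h_i)}\big)$ of $q$ gives $\partial_{z_i}F=-z_i\Delta_iF$. The conditional mean and variance of $N_i$ are $\partial_{z_i}\ln F$ and $1+\partial_{z_i}^2\ln F$. Thus, at the point $Q$,
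\begin{equation}\label{rv}
r_i=\Delta_iF/F,\qquad v_i=1-r_i+z_i^2(\Delta_i^2F/F-r_i^2)\enspace.
\end{equation}
This proves (ii).

The cumulant function of $(q-\E q)/s$ is $\int\frac{\tau^2}{1-u\tau}\Pi(du)$, where
\[
\Pi(du)=\sum_i\Big(\frac u2\mathbf1_{\{u<h_i/s\}}du+\frac{h_i^2z_i^2}{2s^2}\delta_{h_i/s}(du)\Big)
\]
has mass $\frac12$ on $[0,\sqrt2]$. The weak closure of these measures, over all $n,H,z$, is compact. The law associated with a limit $\Pi$ has a log-concave distribution function, because $q$ is convex. It has no atom, since it is Gaussian or has a noncentral chi-square factor. It lives on $[x_0,\infty)$ with $x_0=-\int u^{-1}\Pi(du)\ge-\infty$.

For $\tau=\rho e^{i\psi}$ with $\pi/3\le|\psi|\le\pi/2$, we have
\[
\mathrm{Re}\,\frac{\tau^2}{1-u\tau}\le-\frac{\rho^2\cos\psi}{1+u\rho}\enspace.
\]
For $x>x_0$, the Fourier inversion integral can therefore be moved to the rays $\psi=\pm\pi/3$. There its integrand decays exponentially, uniformly near $(x,\Pi)$. So the distribution function and all its derivatives are jointly continuous in $(x,\Pi)$ near the median, where the density is positive by log-concavity.

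By compactness, $F'\asymp1/s$ and $|F''|\le C/s^2$ within distance $s/C$ of the median. Taylor expansion gives $\Delta_iF=h_iF'+O(h_i^2/s^2)$ and $\Delta_i^2F=O(h_i^2/s^2)$. Now (iii) follows from \eqref{rv} and the monotonicity of $r_i$ in $h_i$. Claim (iv) follows from the same continuity, since passing from $\eta$ to $\hat\eta$ moves the atoms of $\Pi$ to $0$.
\qed\end{proof}

We use three standard consequences of (ii). First, $\E(e^{u\cdot\zeta}\mid\F_t)\le e^{|u|^2/2}$, and so $v_i\le1$. Second, integrating this bound over a Gaussian $u$ gives, for $0\le u_i<\frac12$,
\begin{equation}\label{quad}
\E\big(e^{\sum_iu_i(x_i+\zeta_i)^2}\mid\F_t\big)\le\prod_i(1-2u_i)^{-1/2}e^{u_ix_i^2/(1-2u_i)}\enspace.
\end{equation}
Third, the Hanson--Wright inequality holds \cite{ada}: the centered form $\zeta\cdot B\zeta$ has moment generating function at most $e^{Cu^2\|B\|_F^2}$ for $|u|\le1/(C\|B\|)$.

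The function $\hat\eta$ need not be decreasing. The convergence proof requires that it cannot grow by a factor of two.

\begin{lemma}\label{lem:med}
The function $\sqrt w\,\hat\eta(w)$ is nondecreasing, and $\hat\eta(w')\le1.95\,\hat\eta(w)$ for all $w'\ge w\ge0$.
\end{lemma}

\begin{proof}
Let $g$ be the density that defines $\hat\eta(w)$. By the heat equation the median moves at speed $-g'/2g$ as $w$ grows. Hence $(\ln\hat\eta)'=\frac12(\ln g)''$ at the median. Every mixture of Gaussians of variance $w$ satisfies $(\ln g)''\ge-1/w$, which proves the first claim.

For the second claim we approximate $\sqrt wN_0$ by many small squares. We may thus assume that $g$ is the density of $Y=\frac12\sum h_iN_i^2$, with at least three terms, rescaled so that $h_1=1$. Let $F$, $x_1$ and $s^2$ be its distribution function, median and variance. We need three facts.
\begin{itemize}
\item The density $g$ is unimodal, as is every self-decomposable density \cite{yam}.
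\item By Laplace transform, $xg(x)=\int_0^\infty g(x-u)k(u)du$, where $k(u)=\frac12\sum_ie^{-u/h_i}\ge\frac12e^{-u}$.
\item By Ehrhard's inequality \cite{ehr}, $\psi=F^{-1}\circ\Phi$ is convex. Hence $g\le g(x_1)$ on $[x_1,\infty)$, and adding an independent centered Gaussian cannot lower the median. Also $s^2\ge\psi'(0)^2\Var(\max(N_0,0))$, so $g(x_1)\ge0.232/s$.
\end{itemize}

\emph{Step 1.} We show that $M=\sup_{D>0}\frac{F(x_1)-F(x_1-D)}{Dg(x_1)}$ is less than $4.3$. If $s^2\ge2$, the characteristic function has modulus at most $(1+\tau^2)^{-s^2/2}\le(1+s^2\tau^2/2)^{-1}$. Then $g\le1/(\sqrt2s)$ and $M\le3.05$.

Let now $s^2\le2$ and $M>1$. The supremum is attained at some $D$, and $MD\le1/(2g(x_1))\le3.05$. At $x=x_1-D$ we have $g(x)=Mg(x_1)$, and $x$ lies to the left of the mode. So $\Lambda(u)=(F(x)-F(x-u))/g(x)$ is concave and $1$-Lipschitz, and $g\ge g(x_1)$ on $[x,x_1]$. The second fact, applied at $x_1$ and at $x$, gives
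\[
D=\int_0^\infty G(u)\,|k'(u)|\,du,\qquad G(u)=\frac{F(x_1)-F(x_1-u)}{g(x_1)}-\Lambda(u)\enspace.
\]
For $u\le D$ we have $G(u)\ge0$. For $u\ge D$ we have $G(u)=MD+M\Lambda(u-D)-\Lambda(u)\ge(M-1)D$. For $u\ge MD/(M-1)$, concavity gives $G(u)\ge MD$. Therefore
\[
2\ge(M-1)e^{-D}+e^{-MD/(M-1)}\enspace.
\]
If $M\ge4.3$, the right side is at least $3.3e^{-3.05/4.3}+e^{-3.05/3.3}>2.01$, a contradiction.

\emph{Step 2.} Translate and rescale so that $x_1=0$ and the added Gaussian is standard. Let $x\ge0$ be the new median, and let $\rho=\int g(u)\varphi(x-u)du/g(0)$ be the ratio to be bounded. Step 1 gives $\int_0^\infty g(-u)j(u)du\le4.3\,g(0)\int_0^\infty j$ for every nonincreasing $j\ge0$.

Put $\beta=0.6$. If $x\ge\beta$, then $\rho\le1+3.3\,\bar\Phi(\beta)<1.91$. If $x<\beta$, we add $\beta$ times the median equation
\[
\int_0^\infty g(u)\Phi(x-u)du-\int_0^\infty g(-u)\bar\Phi(x+u)du=0\enspace.
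\]
The function $j=\varphi-\beta\bar\Phi$ increases up to $\beta$ and then decreases to $0$. Thus
\[
\rho\le\int_{-\infty}^x(\varphi+\beta\Phi)+4.3\int_x^\infty j(\max(u,\beta))\,du\enspace.
\]
The right side has second derivative $(\beta-x)\varphi(x)\ge0$ on $[0,\beta]$. Its values at $0$ and $\beta$ are below $1.92$ and $1.94$.
\qed\end{proof}

\section{Increase of a too small step-size}\label{sec:inc}

Fix $0<\alpha<\frac12$. In this section and the next we assume
\begin{equation}\label{A}
n\ge K_0,\qquad\mu=\lfloor\lambda/2\rfloor\ge K_0\ln n,\qquad\mu n^{\alpha-1}\le c\le n^{-\alpha},\qquad d\ge\alpha\enspace.
\end{equation}
To prove a statement for $K_0=K_0(\alpha)$ large, it suffices to consider a sequence of instances with $K_0\to\infty$ and arbitrary $H$. The symbol $o(\cdot)$ refers to such a sequence. A quantity is \emph{negligible} if it is $o(n^{-j})$ for every $j$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Such complements can be ignored in expectations of variables whose second moments are polynomial in $n$. Put
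\[
\varepsilon=n^{-\alpha/3},\qquad\kappa=\max\big((\mu^{-1}\ln n)^{1/7},\,1/\ln n\big)=o(1)\enspace.
\]

Since $\lambda\le3\varepsilon^2cn$, Lemma~\ref{lem:sel}(i) and a Gaussian integral give
\begin{equation}\label{mgf}
\E(e^{uW_{t+1}}\mid\text{past})\le\exp\Big(\frac{ua^2}{1-2ub^2}W_t+C\varepsilon^2cn\Big)\qquad(|u|\le2\varepsilon)\enspace.
\end{equation}
Here $a^2/(1-2ub^2)\le1-c$. By Jensen's inequality, the bound
\begin{equation}\label{conc}
\E e^{\pm\varepsilon W_t}\le e^{C\varepsilon^2n}
\end{equation}
holds for all $t$ if it holds for $t=0$. It implies $|W_t|\le C\varepsilon n$ w.o.p.

Let $L$ be an integer with $\varepsilon^{-1/4}\le cL\le\varepsilon^{-1/2}$. A \emph{run} consists of $4L$ iterations from a random state satisfying \eqref{conc}. In a run we truncate $U_t$ to $[\frac12-\kappa,\frac12+\kappa]$, and we truncate $W_t$ to $[-C\varepsilon n,C\varepsilon n]$ in the step-size update. W.o.p.\ this changes nothing. Lemma~\ref{lem:sel}(iii) then always applies, and $|m|^2\le C\mu$. The ratio $\vartheta_t=\sigma_t/\sigma_0$ is $1+O(\sqrt\varepsilon)$ and changes by $o(c)$ per step. The vector $x_t=\vartheta_ty_t$ satisfies
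\begin{equation}\label{rec}
x_{t+1}=(I-r_t)x_t+\vartheta_t\zeta_t,\qquad r_t=\mathrm{diag}(r_{t,i})\enspace.
\end{equation}
Let $x^{(u)}$ solve \eqref{rec} with $x^{(u)}_u=0$. Then $x_t=\Pi_{u,t}x_u+x^{(u)}_t$, where $\Pi_{u,t}=\prod_{u\le l<t}(I-r_l)$. We split the path into a noise part and a bias part,
\[
P_t=a^tP_0+\tilde P_t+\bar P_t,\qquad\tilde P_t=\sum_{l<t}a^{t-1-l}\zeta_l,\qquad\bar P_t=\sum_{l<t}a^{t-1-l}m_l\enspace.
\]
The factor $a^L$ is negligible. We write $\av g=\frac1L\sum_{3L\le t<4L}\E g_t$ and $\av{g;\mathcal E}=\av{g\mathbf1_{\mathcal E}}$.

A sum $Z=\sum_lg_l\zeta_l$, with adapted scalars and $\sum_l g_l^2\le V$, is sub-Gaussian with parameter $V$. Hence, for a fixed matrix $B\succeq0$,
\begin{equation}\label{sub}
Z\cdot BZ\le CV(\tr B+\mu\|B\|)\ \text{ w.o.p.},\qquad\big\||BZ|\big\|_q\le C_q\sqrt V\|B\|_F\enspace.
\end{equation}

We group the coordinates into \emph{blocks} according to the interval $((1+\kappa)^{-j-1},(1+\kappa)^{-j}]$ that contains $h_i$. We may cut blocks at two further thresholds. For a block $I$ put $h_I=\max_Ih_i$, $n_I=|I|$ and $n_I^+=\max(n_I,\kappa^2\mu)$. The block is \emph{regular} if $n_I\ge\kappa^2\mu$ and $h_I\le\kappa^2\HF$. The other blocks satisfy
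\begin{equation}\label{irr}
\textstyle\sum_{I\text{ not regular}}h_In_I^+\le C\kappa\mu+C\kappa^{-2}=o(\mu)\enspace.
\end{equation}

\begin{lemma}\label{lem:fluid}
In a run, the following hold w.o.p.\ for all $u<t\le4L$.

(i) If $K\ge1$ and $s\le K$ on $[u,t)$, then $|(x_t^{(u)})^I|^2\le Cn_I^+\min(t-u,K/h_I)$ for every block. In particular $|Hx_t^{(u)}|^2\le CK\mu$.

(ii) For a regular block, $|(x_t^{(u)})^I|^2$ lies between the two numbers
\[
(1\pm C\kappa)\,n_I\sum_{u\le l<t}\exp\Big(-2(1\mp C\kappa)h_I\sum_{l\le j<t}\eta_j\Big)\enspace.
\]
The lower bound also holds for $|x_t^I|^2$.

(iii) $s_t\le C_0\max(s_u,1)$, for a constant $C_0\ge1$.

(iv) Fix $\beta>0$. If the eigenvalues $h_i\ge h$ have sum at least $\beta\mu$, then $\eta_t\le C_\beta(1+1/(hL))$ for $t\ge L$.
\end{lemma}

\begin{proof}
Let $R_l$ be the squared norm on $I$ of $x_l$ or of $x^{(u)}_l$. Then
\[
R_{l+1}-R_l=-\rho_lR_l+\vartheta_l^2\textstyle\sum_Iv_i+\Delta M_l\enspace,
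\]
where $\rho_l\asymp\eta_lh_I$ and $\Delta M_l$ is a martingale difference. We claim that w.o.p., for all blocks and all $u\le l<t$,
\begin{equation}\label{mart}
\Big|\sum_{l\le j<t}\Delta M_j\Big|\le\kappa^2\Big(n_I^+(t-l)+\max_{l\le j<t}R_j\Big)\enspace.
\end{equation}
For the part of $\Delta M$ that is linear in $\zeta$, use the exponential supermartingale with parameter $\kappa^2/(6(t-l))$. For the quadratic part, use the Hanson--Wright inequality with parameter $\kappa^2/C$. Each failure probability is at most $2e^{-\kappa^6\mu/C}$, which is negligible, and there are polynomially many choices.

The bound $R_t\le Cn_I^+(t-u)$ in (i) is immediate from \eqref{mart}. Put $R^*=C_1Kn_I^+/h_I$. Suppose that $R$ first exceeds $2R^*$ at time $t$, and let $l$ be the last earlier time with $R_l\le R^*$. For $C_1$ large, the drift at times in $(l,t)$ is below $-n_I^+$. So \eqref{mart} gives $R_t-R_l\le3n_I^++2\kappa^2R^*<R^*$, which is impossible. This proves (i).

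On a regular block, $\rho_l=(2+O(\kappa))\eta_lh_I=O(\kappa^2)$ and $\vartheta^2\sum_Iv_i=(1+O(\kappa))n_I$. Cut time into intervals on which $\rho=\sum\rho_j$ lies in $[\kappa,2\kappa]$, the last one possibly shorter. On such an interval $[l,l']$, \eqref{mart} first gives $R_j=R_l+O(\kappa R_l+n_I(l'-l))$. It then gives
\[
R_{l'}=(1-\rho+O(\kappa^2))R_l+(1+O(\kappa))n_I(l'-l)\enspace.
\]
Iteration proves (ii).

By (i), $s\le K$ on $[u,t)$ implies $s_t\le2s_u+C\sqrt K$. So (iii) follows by induction on $t$.

For (iv), suppose that $\eta\le B$ from some time on. By (ii) and \eqref{irr}, we have $w\ge\beta/(CB)$ from $\lceil1/(Bh)\rceil$ steps later on. Hence $\eta\le C\sqrt{B/\beta}\le B/2$, provided $B\ge C_\beta$. Start from $B=C/\HF\le C\sqrt n$. Reaching the level $B$ by successive halvings takes at most $C/(Bh)+C\ln n$ steps, which proves (iv).
\qed\end{proof}

The next proposition carries the divergence of the step-size on linear functions \cite{cah} over to quadratic functions. It says that $s$ cannot be large most of the time unless $\sigma$ grows. Put
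\[
\chi_t=\min\big(1/s_t,\ \sqrt\varepsilon\,c/h_n\big)\,\mathbf1_{\{|U_t-1/2|\le\kappa\}}\enspace.
\]

\begin{proposition}\label{pr:inc}
Assume \eqref{A} with $K_0$ large. Almost surely, $\limsup_t\frac1t\ln\sigma_t\le0$ implies $\liminf_t\frac1t\sum_{u<t}\chi_u\ge1/C$.
\end{proposition}

\begin{proof}
Let $Y_t=(W_{t+1}-a^2W_t)/b^2=2aP_t\cdot\xi_t+|\xi_t|^2-n$. We first show that a run with $L=\lfloor\varepsilon^{-1/2}/c\rfloor$ satisfies
\begin{equation}\label{grow}
\av Y\ge\frac\mu c\Big(\frac1C-C\av\chi\Big)\enspace.
\end{equation}
We have $\eta_t\le C\chi_t$ w.o.p.\ for $t\ge L$. This is clear if $\HF=1$, and otherwise it follows from Lemma~\ref{lem:fluid}(iv) with $h=\mu/2n$. Telescoping $|\bar P_t|^2$ and using Lemma~\ref{lem:sel}(iii), we get
\[
\av Y\ge b^2\av{|\bar P|^2}-2\av{|\tilde P\cdot m|}-C\mu\av\eta-o(\mu/c)\enspace.
\]
The estimates of the next two steps hold w.o.p.

\emph{The cross term.} Fix $t$ and let $I=\{i:h_i\le cs_t\}$. There are only $n+1$ possible sets, so \eqref{sub} applies to all of them. At most $C\eta\mu/c$ coordinates lie outside $I$. By Cauchy--Schwarz they contribute at most $C(\mu/c)\sqrt{\eta+c}$ to $|\tilde P\cdot m|$. On $I$, replacing $r_i$ by $\eta h_i$ costs at most $C\eta|H\tilde P^I||m|\le C\mu\sqrt\eta$.

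It remains to bound $\eta\,\tilde P^I_t\cdot Hx_t$. Cut the past into pieces of length $\lceil1/c\rceil$. Let the $j$-th most recent piece start at time $u$, and let $Z$ be its contribution to $\tilde P_t^I$. Then $Z\cdot HZ\le Ce^{-2j}\mu/c$. The vector $x_t-x_u$ is the sum of a drift of norm at most $Cj\sqrt\mu/c$ and a noise $Z'$ with $Z'\cdot HZ'\le Cj\mu/c$. Therefore
\[
|Z\cdot H(x_t-x_u)|\le Cje^{-j}\frac\mu c(\sqrt{s_t}+1),\qquad|Hx_u^I|\le Cj\sqrt\mu\,(s_t+1)\enspace.
\]
Since $x_u$ is known at time $u$, we also have $|Z\cdot Hx_u|\le Ce^{-j}\sqrt{\mu/c}\,|Hx_u^I|$. Summing over $j$ gives $|\tilde P\cdot m|\le C(\mu/c)(\sqrt\eta+\eta+\sqrt c)$.

\emph{The bias.} Let $B$ and $K$ be large constants. Suppose that $s_t\ge K$ and that $s_u\le2C_0s_t$ for all $u\in[t-B/c,t]$. For these $u$, Lemma~\ref{lem:fluid}(i) gives
\[
-m_u\cdot Hx_t\ge\frac{|H\Pi_{u,t}x_u|^2}{Cs_u}-|m_u||Hx^{(u)}_t|\ge\frac{\mu s_t}C\enspace.
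\]
Earlier times contribute at most $Ce^{-B}\mu s_t/c$ to $|\bar P_t\cdot Hx_t|$. Hence $|\bar P_t|\ge\sqrt\mu/(Cc)$.

Call $t$ exceptional if $s_t\ge K$ but the second hypothesis fails. As $|Hx|$ changes by at most $C\sqrt\mu$ per step, $s_t\le CB/c$ at such a time. By Lemma~\ref{lem:fluid}(iii), $s$ at least halves between two exceptional times that are more than $B/c$ apart. So there are $O(c^{-1}\ln n)=o(L)$ exceptional times. Since $\av{\mathbf1_{\{s<K\}}}\le CK\av\eta$ and $\sqrt\eta\le\beta+\eta/\beta$ for every $\beta>0$, we obtain \eqref{grow}.

\emph{Conclusion.} Consider now the algorithm itself. By \eqref{mgf}, if $|W_t|\le e^{cL}$, then \eqref{conc} holds conditionally $L$ steps later, and \eqref{grow} applies to the run that starts there. The norm $|\xi_t|$ is bounded by the sum of the norms of the $\lambda$ samples. So, up to the vanishing influence of $p_0$, the variables $|W_t|$ and $|Y_t|$ have a stationary ergodic majorant with moments polynomial in $n$. The times with $|W_t|>e^{cL}$ thus contribute negligibly to time averages. The martingale law of large numbers, applied to sums over $L$ consecutive steps, gives almost surely
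\[
\liminf_t\frac1t\sum_{u<t}\Big(Y_u+C\frac\mu c\chi_u\Big)\ge\frac\mu{Cc}\enspace.
\]
Finally, $\sum_{u<t}Y_u=\theta^{-1}\ln\sigma_t^2+o(t)$ as $t\to\infty$.
\qed\end{proof}

\section{Convergence rate of the CSA-ES with damping above one}\label{sec:conv}

Let $d\ge1$, and let $\delta>0$ be a small constant that will be chosen depending on $\alpha$. Define
\[
\gamma_t=\delta h_n\chi_t/d,\qquad\omega_t=\sigma_t^2\exp\textstyle\sum_{u<t}\gamma_u\enspace.
\]
Our goal is $\sum_t\E\omega_t<\infty$. If this fails, we construct an almost stationary run in which the path is long on average. We then show that the path of such a run is short.

A coordinate is \emph{fast} ($\fa$) if $h_i>\delta c$, and \emph{slow} ($\slo$) otherwise. There are $n_\fa\le\mu/(\delta c)=o(n)$ fast coordinates. Put
\[
k=T_\slo/c,\qquad e_i=r_i(2-r_i)y_i^2,\qquad D_I=\textstyle\sum_{i\in I}h_ie_i\asymp\eta|Hy^I|^2\enspace.
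\]
We also compare the eigenvalues with the length of a run. A coordinate is \emph{mobile} ($\mo$) if $h_iL>\ln^2n$, \emph{frozen} ($\fr$) if $h_iL<\ln^{-2}n$, and in the \emph{gap} ($\ga$) otherwise. Fast coordinates are mobile. As $cL$ ranges over $[\varepsilon^{-1/4},\varepsilon^{-1/3}]$, the number of disjoint gaps tends to infinity. We can therefore fix $L$ in this range with $T_\ga=o(T_\slo)$. We cut the blocks at the two ends of the gap.

\begin{proposition}\label{pr:stat}
Suppose that $\sum_t\E\omega_t=\infty$ for every instance of the sequence. Then there is an initial law $\nu$ whose run has the following properties, uniformly in $t\le4L$.

(i) For functions $g$ of the state and $U$ that are bounded by a fixed power of $n+|p|+\ln(1/U)$, we have $\E g_t=\nu(g)+o(\E|g_t|)$ up to a negligible error.

(ii) For all weights $u_i\in[0,1]$,
\[
\E\min\Big(\sum_iu_ie_{t,i},\,n^9\Big)\le\sum_iu_i\Big(\nu(v_i)+C\delta\frac{h_n}{h_i}+o(1)\Big)+n^{-9}\enspace.
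\]

(iii) With $\Xi=|p^\fa|^2-n_\fa+2aP^\slo\cdot m^\slo+|m^\slo|^2$,
\[
\av\Xi+\frac1d+C\delta k\av\eta\ge-o\big(1+n_\fa+\av{|p^\fa|^2+|P^\slo\cdot m^\slo|+|m^\slo|^2}\big)\enspace.
\]
\end{proposition}

\begin{proof}
Let $\nu_t(g)=\E(\omega_tg_t)/\E\omega_t$. We have $\omega_{t+1}\ge e^{-c}\omega_t$, $\gamma_t\le\sqrt\varepsilon c$ and $\theta=o(\varepsilon c)$. So \eqref{mgf} with $u=\theta\pm\varepsilon$ gives
\[
\nu_{t+1}(e^{\pm\varepsilon W})\le e^{C\varepsilon^2cn}\max\big(1,\nu_t(e^{\pm\varepsilon W})\big)^{1-c}\enspace.
\]
Hence $\nu_t$ satisfies \eqref{conc} for all $t$ beyond some $t_0$. For these $t$, Jensen's inequality gives $\E\omega_{t+1}\le e^{C\sqrt\varepsilon c}\E\omega_t$. With the same $C$, put $\beta_t=\exp(-2C\sqrt\varepsilon c\,(t-N)_+)$ and
\[
\nu=\frac1Z\sum_{t\ge t_0}\beta_t\,\E\omega_t\,\nu_t,\qquad Z=\sum_{t\ge t_0}\beta_t\,\E\omega_t<\infty\enspace.
\]
By hypothesis $Z\to\infty$ as $N\to\infty$. For each instance we take $N$ so large that the boundary terms below, even after division by $\theta$, are negligible.

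To sample $\nu$, pick a time $u$ and a trajectory with weight $\beta_u\omega_u$. Shifting the sum by $t$ gives $\nu(g)=\E(\rho\,g_t)$ up to a boundary term, where $\rho=\beta_{u+t}\omega_{u+t}/(\beta_u\omega_u)$. Since $\sqrt\varepsilon cL=o(1)$, we have $\rho=1+o(1)$ w.o.p. By H\"older's inequality and \eqref{conc}, $\E\rho^2\le C$. This proves (i).

Suppose that $V_t\ge0$ and $\E(V_{t+1}\mid\F_t)\le V_t+\omega_tg_t$. As $\beta_t$ is nonincreasing, summation by parts gives
\begin{equation}\label{bal}
\nu(g)\ge-\E V_{t_0}/Z\enspace.
\end{equation}
For $V_t=\omega_ty_{t,i}^2$ we may take $g=e^\gamma v_i-e_i+2\gamma y_i^2$. Since $\gamma\le C\delta(h_n/h_i)r_i$, claim (ii) follows from \eqref{bal} and (i).

For (iii), take $V_t=\omega_t\exp\big(\theta a^2b^{-2}(|p_t^\slo|^2-n)\big)$. Apply \eqref{quad} with $u_i=\theta$ on slow coordinates and $u_i=\theta b^2$ on fast ones. This gives $\E(V_{t+1}\mid\F_t)\le V_te^{\theta\Xi'}$, where
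\[
\Xi'=\frac\gamma\theta-n-a^2|P^\slo|^2+\frac1\theta\sum_i\Big(\frac{u_i(aP_i+m_i)^2}{1-2u_i}-\frac12\ln(1-2u_i)\Big)\enspace.
\]
We evaluate the terms.
\begin{itemize}
\item The logarithms, together with $-n$, give $-n_\fa+o(1+n_\fa)$.
\item The fast squares give at most $(1+o(1))\E(|p^\fa_{t+1}|^2\mid\F_t)$.
\item The slow squares, minus $a^2|P^\slo|^2$, give $2aP^\slo\cdot m^\slo+|m^\slo|^2$ plus the term $(2+o(1))\theta|aP^\slo+m^\slo|^2$. W.o.p.\ this last term is at most $1/d+o(1)$.
\item Since $nh_n\le2T_\slo$, we have $\gamma/\theta\le2\delta k\chi$.
\end{itemize}
At the end of the run, \eqref{sub} gives $|p^\fa|^2\le C(n_\fa+\mu/c)=o(n)$ w.o.p. By (i) the same holds under $\nu$. As $\theta b^{-2}\le1/n$, we get $V/\omega=1+o(1)$ and $\theta\Xi'=o(1)$ w.o.p.\ under $\nu$. On the remaining event we use $|e^{\theta\Xi'}-1|\le\theta|\Xi'|e^{\theta|\Xi'|}$ and $\theta|\Xi'|\le C(1+(|p|^2+|m|^2)/n)$, whose exponential has bounded moments. Now (iii) follows from \eqref{bal} with $g=(V/\omega)(e^{\theta\Xi'}-1)$, and from (i).
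\qed\end{proof}

The next four lemmas concern this run. Part (ii) with $u_i=h_i$ gives, for fixed $K$,
\begin{equation}\label{tight}
\Pb(s_t>K)\le C/K,\qquad\text{and hence}\qquad\av\eta\ge1/C\enspace.
\end{equation}
We pass to subsequences freely. The sequence is \emph{degenerate} if $\HF<1$ and $T_\mo=o(\mu)$. In that case $T_\fr=(1-o(1))\mu$ by \eqref{norm}. Otherwise $\HF=1$, or $T_\mo/\mu$ is bounded below. Then Lemma~\ref{lem:fluid}(iv) gives $\eta_t\le C'$ w.o.p.\ for $t\ge L$, where $C'$ may depend on the sequence. The constants $C_K$ below may depend on $C'$.

Fix $K\ge1$, which will tend to infinity after $n$. Let $t^*$ be the first time $t\ge L$ with $s_t\le K$, and put $\Reg=\{t^*=L\}\in\F_L$. Then $\Pb(\Reg^c)\le C/K$.

\begin{lemma}\label{lem:eq}
Suppose that the sequence is not degenerate.

(i) W.o.p., all but $o(L)$ times in $[t^*,4L]$ satisfy
\begin{equation}\label{equil}
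\eta=\hat\eta(w)+o(1),\qquad2\mu w\hat\eta(w)=T_\mo+D_\ga+D_\fr+o(\mu)\enspace.
\end{equation}

(ii) There is an $\F_L$-measurable $\bar\eta\in[1/C_K,C_K]$ such that the average of $\E(|\eta_t-\bar\eta|;\Reg)$ over $[L,4L]$ is $o(1)$.

(iii) Uniformly in mobile $i$, we have $\E(x_{t,i}^4;\Reg)\le C_Kh_i^{-2}$ for $t\ge2L$, and $\av{\eta e_i;\Reg}\le\av\eta+o(1)$. The average of $\E(\min(e_{t,i},n^9);\Reg^c)$ over $[2L,4L)$ is at most $C/K+o(1)$.
\end{lemma}

\begin{proof}
After $t^*$ we have $1/C_K\le\eta\le C'$, by Lemma~\ref{lem:fluid}(iii). The sequence $g_t=|H\Pi_{t^*,t}x_{t^*}^{\ga\cup\fr}|^2/\mu$ is bounded and nonincreasing. For a regular mobile block put $\tau_I=h_In_I/\mu$, and let
\[
Z_I(t+1)=(1-2h_I\eta_t)Z_I(t)+h_I,\qquad Z_I(t^*)=0\enspace.
\]
By \eqref{irr}, $\tau=\sum\tau_I=T_\mo/\mu+o(1)$.

Let $t\ge t^*+L/\ln n$. On mobile coordinates $\Pi_{t^*,t}=o(1)$. By Lemma~\ref{lem:fluid}(i), the non-regular, gap and frozen blocks contribute $o(\mu)$ to $|Hx_t^{(t^*)}|^2$. Lemma~\ref{lem:fluid}(ii) therefore gives
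\[
w_t=g_t+\textstyle\sum_I\tau_IZ_I(t)+o(1),\qquad2\mu\eta_tg_t=D_\ga+D_\fr+o(\mu)\enspace.
\]
Coordinates with $h_i>\kappa^2$ are mobile and lie in non-regular blocks. Hence $\sum h_i^3z_i^2=o(1)$, and Lemma~\ref{lem:sel}(iv) gives $\eta=\hat\eta(w)+o(1)$. If $\tau\to0$, this proves (i).

Let $\tau$ be bounded below. We use the energy argument familiar from Volterra equations with completely monotone kernels. Cut time into intervals of length about $L/\ln n$. On all but $o(\ln n)$ of them, $g_t=g+o(1)$ for a constant $g$. On such an interval, let $\bar w$ solve
\[
2(\bar w-g)\hat\eta(\bar w)=\tau\enspace.
\]
By Lemma~\ref{lem:med}, $\sqrt{w-g}\,\hat\eta(w)$ is nondecreasing. So $\bar w$ is unique, and it moves by $o(1)$ if the equation is perturbed by $o(1)$.

Put $\bar v=1/\hat\eta(\bar w)$, $u_t=1/\eta_t-\bar v$, $E_I=2Z_I-\bar v$ and $\bar E=\sum\tau_IE_I/\tau$. Then $w-\bar w=\tau\bar E/2+o(1)$, and
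\[
E_I(t+1)^2-E_I(t)^2=4h_I\eta_tE_I(u_t-E_I)+O(h_I^2)\enspace.
\]
Multiply by $n_I/\mu$ and sum over blocks and times. Since $\sum n_I/\mu\le L/\ln^2n$, the time average of $\eta\sum\tau_IE_I(E_I-u)$ is $o(1)$. On the other hand, the monotonicity of $\sqrt w\hat\eta(w)$ gives
\[
(w-\bar w)\Big(\frac1{\hat\eta(w)}-\bar v\Big)\le\frac{\bar v\,(w-\bar w)^2}{\bar w\,(1+\sqrt{w/\bar w})}\enspace.
\]
As $\tau\bar v/2\le\bar w$, it follows that $\bar Eu\le\bar E^2/(1+\sqrt{w/\bar w})+o(1)$. Here $w$ is bounded below, because $Z_I\ge1/(4C')$. Also $\tau\bar E^2\le\sum\tau_IE_I^2$. So the time average of $\sum\tau_IE_I^2$ is $o(1)$. Thus $w=\bar w+o(1)$ at most times, which proves (i).

On $\Reg$, Proposition~\ref{pr:stat}(ii) shows that the gap part of $g_L$ tends to $0$ in probability. The frozen part of $g_t$ changes by $o(1)$ during the run. So (ii) holds with $\bar\eta=\hat\eta(\bar w)$, where $\bar w$ corresponds to $g=g_L$.

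On $\Reg$, a mobile coordinate $x_{L,i}$ is polynomially bounded, and $r_i\ge h_i/C_K$. The initial value is thus forgotten by time $2L$, and \eqref{rec} gives the fourth moment bound. Telescoping $x_{t,i}^2$ shows that the averages of $\E(e_i-v_i;\Reg)$ and of $\E(\bar\eta(e_i-v_i);\Reg)$, over $[2L,4L)$ or $[3L,4L)$, are $o(1)$. The second of these, with (ii), gives the bound on $\av{\eta e_i;\Reg}$. Subtracting the first from Proposition~\ref{pr:stat}(ii), in which $h_n/h_i=o(1)$, gives the last claim.
\qed\end{proof}

We now bound the three parts of $\av\Xi$: the fast coordinates, the slow noise and the slow bias.

\begin{lemma}\label{lem:fast}
We have $\av{|p^\fa|^2}-n_\fa\le-\sum_{i\in\fa}\big\langle\frac{\eta h_i}{c+\eta h_i}\big\rangle+o(n_\fa+k)$.
\end{lemma}

\begin{proof}
Fix a fast coordinate and omit its index. For $u<t$, let $N^*$ be the largest absolute partial sum of $\vartheta_l\zeta_l$ from $u$ up to $t$, and let $B=\sum_{u\le l<t}r_lx_l$. The sequence $x_l-\sum_{u\le j<l}\vartheta_j\zeta_j$ moves by $-r_lx_l$ at step $l$. During that step it passes only through points of modulus at most $|x_l|+N^*$. In total it covers an interval of length $|B|$. Therefore
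\[
\sum_lr_lx_l^2\ge\int_{-|B|/2}^{|B|/2}(|x|-N^*)_+\,dx=(|B|/2-N^*)_+^2\enspace.
\]
Also $B^2\le n^9$. By Doob's inequality, for $\mathcal E\in\F_L$ and $u\ge L$,
\[
\E\big((x_t-x_u)^2;\mathcal E\big)\le C\sum_{u\le l<t}\E\big(1+\min(e_l,n^9);\mathcal E\big)\enspace.
\]
Summation by parts gives $|P_t|\le Cc\sum_{j\le L}a^j|x_t-x_{t-j}|$, up to a negligible error. Taking for $\mathcal E$ the whole space, we get $\av{p^2}\le C$. This proves the lemma in the degenerate case, where $n_\fa=o(k)$.

In the other case, $\mathcal E=\Reg^c$ and Lemma~\ref{lem:eq}(iii) give $\av{p^2;\Reg^c}\le C/K+o(1)$. If $h/c\to\infty$, the moment bound of that lemma gives $\av{p^2;\Reg}\le C_Kc/h=o(1)$.

Suppose that $h/c$ stays bounded. On $\Reg$, put $\bar r=\bar\eta h$ and $\bar x_{t+1}=(1-\bar r)\bar x_t+\zeta_t$, with $\bar x_L=0$. Then
\[
(x-\bar x)_{t+1}=(1-r_t)(x-\bar x)_t-(r_t-\bar r)\bar x_t+(\vartheta_t-1)\zeta_t\enspace.
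\]
Here $r_t/c$ is bounded above and below, and $\sqrt c\,\bar x$ has bounded moments. By Lemma~\ref{lem:eq}(ii), the averaged mean square of $x-\bar x$ over $[2L,4L)$ is $o(1/c)$. The same then holds, over $[3L,4L)$, for the difference between $P_t$ and $\sum_{l\ge L}a^{t-1-l}(\bar x_{l+1}-\bar x_l)$. This last sum is a linear filter of $\zeta$. Its conditional variance is at most
\[
(1+o(1))\int_0^\infty\Big(\frac{ce^{-cu}-\bar re^{-\bar ru}}{c-\bar r}\Big)^2du=\frac{1+o(1)}{2(c+\bar r)}\enspace.
\]
So $\av{p^2;\Reg}\le\av{c/(c+\eta h)}+o(1)$ in both cases. This holds for every sequence of fast coordinates, hence uniformly. Let $K\to\infty$.
\qed\end{proof}

\begin{lemma}\label{lem:noise}
We have $\av{|\tilde P^\slo\cdot m^\slo|}\le C(1+k\av\eta)$ and
\[
\av{\tilde P^\slo\cdot m^\slo}\le-k\av\eta+(C\sqrt\delta+o(1))(1+k\av\eta)\enspace.
\]
\end{lemma}

\begin{proof}
In this proof all vectors are restricted to the slow coordinates, and $t\ge L$. Note that $\|H^\slo\|\le\delta c$ and $\|H^\slo\|_F^2\le\delta cT_\slo$. If $T_\slo<\mu/2$, then $\HF=1$ or $T_\fa\ge\mu/2$. In that case the sequence is not degenerate, and $\eta\le C$ w.o.p. Put $\Gamma=|Hx|^2+T_\slo+c$. Whether or not $T_\slo<\mu/2$, we have $|m|\le C\sqrt\Gamma$ w.o.p., and so $|Hm|\le C\delta c\sqrt\Gamma$.

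The noise accumulated by $Hx$ in $j$ steps has $L^q$ norm at most $C_q\sqrt{j\delta cT_\slo}$. For small $\delta$, Gronwall's inequality, applied forwards and backwards in time, therefore gives
\begin{equation}\label{gron}
\big\|\sqrt{\Gamma_u/\Gamma_t}\big\|_q\le C_qe^{c|t-u|/4}\qquad(u,t\ge L)\enspace.
\end{equation}
The quantity $J=\tilde P\cdot Hx$ satisfies
\begin{align*}
J_{t+1}&=aJ_t+\vartheta\textstyle\sum h_iv_i+a\vartheta H\tilde P\cdot m+\Delta M_t,\\
\Delta M_t&=\zeta\cdot H(x+\vartheta m+a\vartheta\tilde P)+\vartheta\big(\zeta\cdot H\zeta-\textstyle\sum h_iv_i\big)\enspace.
\end{align*}
By Lemma~\ref{lem:sel}(iii), $\sum h_i(1-v_i)\le C\sqrt{\delta cT_\slo}$ and $|\tilde P\cdot m+\eta J/\vartheta|\le C\eta|H\tilde P||m|$. By \eqref{sub}, $\||H\tilde P|\|_q\le C_q\sqrt{\delta T_\slo}$. Solving the recursion from time $L$, we obtain for $t\ge3L$
\[
\tilde P_t\cdot m_t=-(1+o(1))\,\eta_t\,(k+M_t+R_t),\qquad M_t=\sum_{L\le l<t}a^{t-1-l}\Delta M_l\enspace,
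\]
where $R$ collects the remaining terms, and
\begin{equation}\label{MR}
\|R_t/\sqrt{\Gamma_t}\|_q\le C_q\sqrt{\delta(T_\slo+c)}/c,\qquad\|M_t/\sqrt{\Gamma_t}\|_q\le C_q/\sqrt c\enspace.
\end{equation}
The first bound follows from \eqref{gron} and H\"older's inequality. For the second, cut the sum into pieces of length $\lceil1/c\rceil$. Divide each piece by $\sqrt\Gamma$ at its starting time, apply Burkholder's inequality, and then use \eqref{gron}.

Suppose first that $T_\slo\ge\mu/2$, so that $k\ge n^\alpha$. By \eqref{sub}, $|H\tilde P||m|\le C\sqrt\delta\mu$ w.o.p., which gives $\av{\eta|R|}\le C\sqrt\delta k\av\eta$. Moreover $\eta\sqrt\Gamma\le C\sqrt\mu(1+\eta)$ and $\eta\le C\sqrt n$. Using \eqref{MR} with $q$ large, we get $\av{\eta|M|}\le Cn^{\alpha/4}\sqrt k\av\eta=o(k\av\eta)$.

Suppose now that $T_\slo<\mu/2$. Then $\eta^2|Hx|^2\le C\min(D_\slo,\mu)$ w.o.p., so Proposition~\ref{pr:stat}(ii) gives $\E\eta^2\Gamma\le C(T_\slo+c)$. By \eqref{MR},
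\[
\av{\eta|R|}\le C\sqrt\delta(1+k),\qquad\|\eta M\|_{3/2}\le C\sqrt{1+k}\enspace.
\]
In particular $\av{\eta|M|;\Reg^c}\le CK^{-1/3}\sqrt{1+k}$. On $\Reg$ we have $\E(\Gamma_l;\Reg)\le C_K(T_\slo+c)$. Hence $\E(M_t^2;\Reg)\le C_K(1+k)$ and $\E(\bar\eta M_t;\Reg)=0$. Lemma~\ref{lem:eq}(ii) now gives $\av{\eta M;\Reg}=o(\sqrt{1+k})$. Let $K\to\infty$.
\qed\end{proof}

\begin{lemma}\label{lem:bias}
We have $2\av{|m^\slo|^2}\le(1.95+C\delta)\,T_\slo\av\eta+o(T_\slo+c)$.
\end{lemma}

\begin{proof}
Let $w^*$ solve $2\mu w^*\hat\eta(w^*)=T_\mo+1.95\,T_\fr$, and put $A=\sup_{w\ge w^*}\hat\eta(w)$. By \eqref{norm} and Lemma~\ref{lem:sel}(iv), $A\asymp1$. By Lemma~\ref{lem:med}, $\hat\eta\ge A/1.95$ on $[0,w^*]$. So if $D=2\mu w\hat\eta(w)-T_\mo\ge0$, then
\begin{equation}\label{key}
\hat\eta(w)(D-1.95\,T_\fr)\le A(D-T_\fr)\enspace,
\end{equation}
as one checks separately for $w\ge w^*$ and $w\le w^*$. Define the defect
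\[
\Delta=\Big(2|m^\fr|^2-1.95\,\eta T_\fr-A\big(\min(D_\fr,n^9)-T_\fr\big)\Big)_+\le C\mu\enspace.
\]
Proposition~\ref{pr:stat}(ii) and \eqref{tight} give
\[
2\av{|m^\fr|^2}\le(1.95+C\delta+o(1))\,T_\fr\av\eta+\av\Delta+o(c)\enspace.
\]

\emph{The degenerate case.} Here we put $m^\slo$ in place of $m^\fr$ in the last two displays. The defect vanishes when $\eta$ exceeds a large constant. Otherwise $s$ is bounded below, and it is tight by \eqref{tight}. Apply Proposition~\ref{pr:stat}(ii) with $u_i=h_i^2$, and with $u_i=h_i\mathbf1_{\{i\notin\fr\}}$. It shows that $\sum h_i^3z_i^2=o(1)$ and $D_\mo+D_\ga=o(\mu)$ in probability. Hence \eqref{equil} and $2|m^\slo|^2=\eta D_\fr+o(\mu)$ hold in probability. By \eqref{key}, $\av\Delta=o(\mu)=o(T_\slo)$.

\emph{The non-degenerate case.} On slow coordinates, $2m_i^2=(1+o(1))\eta h_ie_i$. The gap therefore contributes $o(T_\slo+c)$. By Lemma~\ref{lem:eq}(iii), a slow mobile coordinate contributes at most $h_i(\av\eta+CC'/K+o(1))$. It remains to bound $\av\Delta$.

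Suppose that $D_\fr\le1.95\,T_\fr$. Then $\Delta\le CT_\fr$. On $\Reg$, \eqref{equil} gives $w\le w^*+o(1)$, and so $\eta\ge A/1.95-o(1)$, outside a set of averaged probability $o(1)$. As in \eqref{key}, these times contribute at most $(C/K+o(1))T_\fr$.

Suppose that $D_\fr>1.95\,T_\fr$. Then $\Delta\le((\eta-A)_++o(1))\min(D_\fr,n^9)$. Before $t^*$ we have $\eta\le C/K\le A$ for large $K$. After $t^*$, \eqref{equil} gives $w\ge w^*-o(1)$, and so $\eta\le A+o(1)$, at all but $o(L)$ times. These exceptional times contribute at most
\[
o(1)\ \E\Big(\max_{t^*\le t\le4L}|Hx_t^\fr|^2;\ t^*\le4L\Big)\enspace.
\]
After $t^*$, the frozen coordinates contract by a factor $1-o(1)$. The noise accumulated by $Hx^\fr$ has maximal mean square at most $CL\|H^\fr\|_F^2=o(T_\fr)$. Also $|Hx_{4L}^\fr|^2\le C_K\min(D_\fr,n^9)$ at time $4L$ if $t^*\le4L$. So the last expectation is at most $C_K(T_\fr+c)$, by Proposition~\ref{pr:stat}(ii). Let $K\to\infty$.
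\qed\end{proof}

Propositions~\ref{pr:inc} and~\ref{pr:stat} and the last three lemmas combine into the main result. We state it without the normalization \eqref{norm}.

\begin{theorem}\label{th:conv}
For every $\alpha\in(0,\frac12)$ there is $K_0$ with the following property. Assume \eqref{A} and $d\ge1+\alpha$. For every positive definite $H$ and every initial state, the $(\mu/\mu,\lambda)$-CSA-ES on $f(x)=\frac12x\cdot Hx$ satisfies $\sum_t\E\sigma_t^2<\infty$ and $\E f(X_t)\to0$. Moreover, almost surely,
\[
\limsup_{t\to\infty}\frac1t\ln\max(|X_t|,\sigma_t)\le-\frac1{K_0\,d}\,\frac{\lambda_{\min}(H)}{\max(\HF,\ \tr H/\mu)}\enspace.
\]
The same holds for every $d\ge1$ if $\tr H\ge(1+\alpha c)\lambda_{\max}(H)$.
\end{theorem}

\begin{proof}
Suppose that $\sum_t\E\omega_t=\infty$ along a sequence of instances with $K_0\to\infty$. We have
\[
2|\bar P_t^\slo\cdot m^\slo_t|\le\textstyle\sum_{j\ge1}a^{j-1}(|m^\slo_{t-j}|^2+|m_t^\slo|^2)\enspace.
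\]
By Proposition~\ref{pr:stat}(i), it follows that $\av{2a|\bar P^\slo\cdot m^\slo|+|m^\slo|^2}\le(2+o(1))\av{|m^\slo|^2}/c+o(1)$. So by Lemma~\ref{lem:bias} the bias contributes at most about $1.95\,k\av\eta$ to $\av\Xi$. By Lemma~\ref{lem:noise} the noise contributes at most about $-2k\av\eta$. Insert these bounds and Lemma~\ref{lem:fast} into Proposition~\ref{pr:stat}(iii). For small $\delta$ we obtain
\begin{equation}\label{final}
\sum_{i\in\fa}\Big\langle\frac{\eta h_i}{c+\eta h_i}\Big\rangle+0.04\,k\av\eta\le\frac1d+C\sqrt\delta+o(1+n_\fa+k\av\eta)\enspace.
\end{equation}
By \eqref{tight}, every coordinate contributes at least $\min(1,h_i/c)/C$ to the left side. Hence $n_\fa$ and $k\av\eta$ are bounded, and $T_\slo\to0$. As $T\ge1$, the eigenvalue $h_1$ is bounded below. By \eqref{tight} again, the term $i=1$ tends to $1$. Thus \eqref{final} becomes
\[
1-\frac1d+\frac1C\min\Big(1,\frac{T-h_1}c\Big)\le C\sqrt\delta+o(1)\enspace.
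\]
Under either hypothesis of the theorem, the left side is at least $\alpha/C$. This is a contradiction if $\delta=\delta(\alpha)$ is small. Therefore $\sum_t\E\omega_t<\infty$ when $K_0$ is large.

It follows that $\sum_t\E\sigma_t^2<\infty$ and that $\omega_t\to0$ almost surely. The process $V_t=|X_t|^2\exp\sum_{u<t}\gamma_u$ satisfies $\E(V_{t+1}\mid\F_t)\le V_t+2n\omega_t$, so it is almost surely bounded. Proposition~\ref{pr:inc} gives $\liminf\frac1t\sum_{u<t}\gamma_u\ge\delta h_n/(Cd)$, which is the stated rate.

Finally, $\E|X_t-\Pi_{u,t}X_u|^2\le n\sum_{l\ge u}\E\sigma_l^2$. As $r_{l,n}\ge h_n\chi_l/C$, we have $\Pi_{u,t}\to0$ almost surely as $t\to\infty$. Dominated convergence, followed by $u\to\infty$, gives $\E|X_t|^2\to0$.
\qed\end{proof}

\section{Divergence of the CSA-ES with damping below one}\label{sec:div}

We now take the discus function, $H=\mathrm{diag}(1,h,\dots,h)$, and write $x^\perp$ for the last $n-1$ coordinates of $x$. The parameters $n\ge2$, $1\le\mu<\lambda$, $c$ and $d$ are fixed. In this section constants may depend on them, but not on $h$. Put
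\[
d_*=\Big(1-\frac1n\Big)\frac{1+a^2}{1+a}\ \ge\ 1-\frac1n-\frac c2\enspace.
\]

Let $\xi^\circ$ be the step selected from the same samples according to the first coordinate alone. The vectors $\xi_t^{\circ\perp}$ are independent standard Gaussians. Two samples $N,N'$ are ranked differently by the two rules only if
\[
|(N_1-N_1')(2z_1+N_1+N_1')|\le h\,|(N-N')^\perp\cdot(2z+N+N')^\perp|\enspace.
\]
The left side is the modulus of a product of two independent Gaussians of variance $2$. Hence, for every $\beta\in(0,1)$,
\begin{equation}\label{coup}
\Pb(\xi\ne\xi^\circ\mid\text{past})\le C_\beta\big(h(1+|y^\perp|)\big)^\beta\enspace.
\end{equation}

\begin{lemma}\label{lem:exc}
Let $0<\beta\le1$ and $d<\beta d_*$. There are $\ell\in\mathbb N$, $Z\ge4$, $B\ge1$ and $\rho>0$ with the following property. From every state with $h(1+|y_0^\perp|)\le\rho$, with probability at least $2Z^{-\beta}$,
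\[
\sigma_\ell^2\ge Z\sigma_0^2\qquad\text{and}\qquad|y_\ell^\perp|\le|y_0^\perp|/\sqrt Z+B\enspace.
\]
\end{lemma}

\begin{proof}
Choose $\beta'<\beta$ with $d<\beta'd_*$. Let $g_t=b\sum_{l<t}a^{t-1-l}\xi_l^{\circ\perp}$ and $G=\exp\big(\theta\sum_{t=1}^\ell(|g_t|^2-n)\big)$. The covariance matrix $\Sigma$ of one coordinate of $(g_1,\dots,g_\ell)$ has $\tr\Sigma=\ell-O(1)$ and $\tr\Sigma^2=\ell\frac{1+a^2}{1-a^2}-O(1)$. Since $-\frac12\ln(1-2x)\ge x+x^2$,
\[
\ln\E G^{\beta'}\ge\ell\beta'\theta\,(\beta'd_*/d-1)-O(1)\enspace.
\]
The right side tends to infinity with $\ell$. So there are $\ell$ and $Z\ge4$ with $\Pb(G\ge Z)\ge6Z^{-\beta}$, as otherwise these moments would be bounded.

For at least one choice of sign, $\sum_t|a^tp_0^\perp\pm g_t|^2\ge\sum_t|g_t|^2$. By symmetry, the probability is still at least $3Z^{-\beta}$ when $g_t$ is replaced by $a^tp_0^\perp+g_t$.

In one step $\sigma$ decreases by a factor of at most $e^{c/2d}$. By \eqref{coup}, for $B'$ large and $\rho$ small, the event that $\xi_t=\xi_t^\circ$ and $|\xi_t|\le B'$ for all $t<\ell$ fails with probability at most $Z^{-\beta}$. On the intersection of the two events, both claims hold with $B=\ell B'e^{c\ell/2d}$.
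\qed\end{proof}

\begin{theorem}\label{th:div}
Consider the $(\mu/\mu,\lambda)$-CSA-ES on the discus function, from any initial state.

(i) Let $n\ge2$, $1\le\mu<\lambda$, $0<c\le1$ and $d<d_*$. For all sufficiently small $h>0$, $\liminf_t\frac1t\ln\E f(X_t)>0$.

(ii) Assume \eqref{A} with $K_0$ large, and $d<d_*/2$. For all sufficiently small $h>0$, almost surely $\limsup_t\frac1t\ln|X_t|>0$.
\end{theorem}

\begin{proof}
For every $M$, the event $\{M\le|\xi|\le2M,\ \xi\cdot p\ge0\}$ has probability bounded below, uniformly in the state and in $h$. Indeed, it suffices that all samples fall in a suitable ball. On this event $\sigma^2$ is multiplied by at least $e^{\theta(b^2M^2-n)}$. So one step can divide $\max(|y^\perp|,1)$ by any given constant, with probability bounded below.

For (i), apply Lemma~\ref{lem:exc} with $\beta=1$. With positive probability $|y_1^\perp|\le2B$, and the event of the lemma preserves this inequality. Repeating that event $j$ times gives $\E\sigma_{1+j\ell}^2\ge2^j\cdot\text{const}$. By Lemma~\ref{lem:sel}(i), $\E f(X_{t+1})\ge\E\sigma_t^2/C$, and (i) follows.

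For (ii), choose $\beta<\frac12$ with $d<\beta d_*$. We argue on the event $\limsup\frac1t\ln|X_t|\le0$. By Borel--Cantelli, $|\xi_t|\ge1/t$ eventually, so $\limsup\frac1t\ln\sigma_t\le0$. By Proposition~\ref{pr:inc}, the times with $s_t\le C$, and hence with $|y_t^\perp|\le C/h$, have lower density at least $1/C$.

From such a state, use one step as above and then $\log_{\sqrt Z}(C/h)$ repetitions of Lemma~\ref{lem:exc}. This reaches $\{|y^\perp|\le3B\}$ with probability at least $h^{2\beta}/C$. By the martingale law of large numbers, the visits to this set have lower density at least $h^{2\beta}/(C\ln(1/h))$.

The increment of $\ln|X^\perp|$ is at least
\[
\Delta=\ln|y^\perp+\xi^\perp|-\ln\max(|y^\perp|,1)\enspace.
\]
By Lemma~\ref{lem:sel}(i), the conditional $L^q$ norm of $\Delta$ is at most $C_q/(1+|y^\perp|)$. The same holds with $\xi^\circ$ in place of $\xi$. For a standard Gaussian $N$ in dimension at least two, subharmonicity gives $\E\ln|y+N|\ge\E\ln\max(|y|,|N|)$, and $\E\ln|N|>0$. Together with \eqref{coup} and H\"older's inequality, this yields for $2\beta<\beta'<1$
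\[
\E(\Delta\mid\text{past})\ge\tfrac1C\mathbf1_{\{|y^\perp|\le3B\}}-Ch^{\beta'}\enspace.
\]
Therefore $\liminf\frac1t\ln|X_t^\perp|\ge h^{2\beta}/(C\ln(1/h))-Ch^{\beta'}$, which is positive for small $h$. So the event under consideration has probability zero.
\qed\end{proof}

\section{Summary}\label{sec:sum}

We studied the $(\mu/\mu,\lambda)$-CSA-ES with cumulation on the whole class of convex quadratic functions. In the range \eqref{A}, any fixed damping $d>1$ gives linear convergence for every Hessian (Theorem~\ref{th:conv}). The guaranteed rate is of order $\mu\lambda_{\min}(H)/\tr H$ until $\mu$ reaches $\tr H/\HF$. Any fixed damping $d<1$ makes the expected function value diverge on a discus function in large dimension (Theorem~\ref{th:div}). This last result also covers the $(1,\lambda)$-CSA-ES of \cite{cah}, whose step-size increases on linear functions for every damping when $\lambda\ge3$. The customary value $d=1$ is thus the boundary of stability in expectation, and this boundary is the same for every exponent of $c$ allowed by \eqref{A}.

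Theorem~\ref{th:conv} includes $d=1$ itself, unless the eigenvalues other than the largest sum to less than $\alpha c\lambda_{\max}(H)$. We leave open that case, the exact threshold in $[\frac12,1]$ for almost sure convergence, and convergence for bounded populations. The constant $K_0$ is not explicit.

\begin{thebibliography}{99}
\bibitem{ada} R.~Adamczak. A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, 2015.
\bibitem{ab} D.~V. Arnold and H.-G. Beyer. Performance analysis of evolutionary optimization with cumulative step length adaptation. \emph{IEEE Trans. Automat. Control} 49, 2004.
\bibitem{bh} H.-G. Beyer and M.~Hellwig. The dynamics of cumulative step size adaptation on the ellipsoid model. \emph{Evol. Comput.} 24:25--57, 2016.
\bibitem{caf} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
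\bibitem{cah} A.~Chotard, A.~Auger and N.~Hansen. Cumulative step-size adaptation on linear functions. \emph{PPSN XII}, 2012. arXiv:1212.0139.
\bibitem{ehr} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 1983.
\bibitem{g24} A.~Gissler. \emph{Linear convergence of evolution strategies with covariance matrix adaptation}. PhD thesis, 2024.
\bibitem{g26} A.~Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
\bibitem{ho} N.~Hansen and A.~Ostermeier. Completely derandomized self-adaptation in evolution strategies. \emph{Evol. Comput.} 9, 2001.
\bibitem{mfsa} D.~Morinaga, K.~Fukuchi, J.~Sakuma and Y.~Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. \emph{GECCO}, 2021.
\bibitem{tg} O.~Teytaud and S.~Gelly. General lower bounds for evolutionary algorithms. \emph{PPSN IX}, 2006.
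\bibitem{tah} C.~Tour\'e, A.~Auger and N.~Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. \emph{J. Global Optim.} 86, 2023. arXiv:2107.08847.
\bibitem{yam} M.~Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 1978.
\end{thebibliography}

\end{document}
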